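\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[sort]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\SEC}{\mathsf{SEC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}

\title{Truthful Prior-Free Autobidding Auctions with User Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider ad auctions in which bidders maximize additive value under a return-on-investment (ROI) constraint, and every ad imposes a publicly known cost on the user. The known constant-factor guarantees for welfare, that is, value minus user cost, rely on cost multipliers computed from the bidders' private values. We show that this knowledge is unnecessary, even in dominant strategies. For divisible impressions (or lotteries evaluated in expectation), we give a prior-free, universally truthful mechanism whose expected welfare is an absolute constant fraction of the optimum, for any number of bidders and auctions and for all values and costs. The same guarantee holds for payments minus user costs. The constant we prove is $2^{-41}$, and we make no claim about running time. Public randomness is necessary: without it, no truthful mechanism guarantees more than a $1/m$ fraction with $m$ auctions.
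\end{abstract}

\section{Introduction}

Many online advertisers now leave their bidding to automated agents. A typical agent is a {\em value maximizer}: it collects as much value as it can across many auctions, as long as the total value covers the total payment. Money left unspent is worth nothing to such a bidder, so any surplus earned in one auction is used to overbid in others. For this reason the Vickrey--Clarke--Groves (VCG) auction can lose half of the optimal welfare~\citep{aggarwal2019}.

\paragraph{User Costs.}
An ad also imposes a cost on the user who sees it~\citep{abrams2007}. \citet{deng2023} showed that once this cost is subtracted from the welfare, VCG can lose everything, and that scaling all costs by one common multiplier does not help. They also showed that there exist auction-dependent and bidder-dependent cost multipliers that recover $1/2$ and $1/4$ of the optimum, respectively.

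\paragraph{Challenges from Private Values.}
Those multipliers are computed from the bidders' values. As \citet{deng2023} point out, a real system may not have this information. Indeed, an auctioneer who knew all the values could simply choose the optimal allocation. So the basic mechanism design question remains: {\em can an auctioneer who knows only the user costs elicit the values truthfully, and still obtain a constant fraction of the optimal welfare?}

The difficulty is that welfare may be a tiny difference between a large value and a large cost. A bidder's objective is then almost unrelated to its contribution to welfare. It will give up all of that contribution for more impressions, including impressions that carry the welfare of other bidders.

\paragraph{Our Results.}
We answer the question affirmatively. Theorem~\ref{thm:main} gives a prior-free distribution over dominant-strategy truthful mechanisms whose expected welfare is at least a constant fraction of the optimum. There is no large-market assumption, and no assumption on the ratio between values and costs. Each bidder pays at least the user cost it imposes, and the guarantee holds even for the auctioneer's profit.

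The theorem concerns additive values without budgets, and it uses fractional allocations. Truthfulness and the ROI constraints hold for every outcome of the public coins and for all reports of the other bidders. The public coins cannot be removed (Proposition~\ref{prop:coin}). The guarantee is for truthful reports, not for all equilibria. Our constant, $2^{-41}$, is far below those of \citet{deng2023}. The contribution is that it depends on nothing in the instance.

The main technique is a way of making independently chosen bundles fit together. Each bidder chooses from a menu built from VCG prices in a random market of quasilinear {\em proxies}. We design the menu so that the bidder's favorite bundle is, coordinate by coordinate, at most a constant times the average bundle of its own proxy, plus a share of the auctions in which its value exceeds its cost. Feasibility is then inherited from the proxy market.

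\subsection{Related Work}

The closest work is \citet{deng2023}, whose model and objective we use. User costs were studied earlier for utility maximizers by \citet{abrams2007}. For autobidding without user costs, see \citet{aggarwal2019,deng2021} and the survey of \citet{survey2024}.

Truthful mechanisms for value maximizers have been studied without user costs. \citet{fadaei2016} consider combinatorial markets, and \citet{balseiro2021} study revenue under several information structures. \citet{xing2023} and \citet{liu2026} treat public values with private financial constraints. \citet{lu2023} allow private values and budgets, and we use their notion of truthfulness. They obtain constant approximations to first-best revenue for unit-demand bidders, and for additive bidders under a large-market assumption. Approximating total value or revenue gives no guarantee for value minus cost.

Several of our ingredients are borrowed. Charging a value maximizer its full reported value deters overstatement~\citep{balseiro2021,lu2023}. Setting prices from a random sample of bidders is standard~\citep{dobzinski2006,lu2023}, and so is rounding to a randomly shifted geometric grid~\citep{goldberg2003}. Our proxy market is a variant of the program of \citet{eisenberg1959}. Measuring externalities in such a program, and discarding part of a bundle to restore incentives, are the ideas behind the Partial Allocation mechanism of \citet{cole2013}. There the designer fixes the agents' weights. Here a bidder's effective weight is private and depends on everyone's reports, and most of our work goes into handling this.

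\section{Preliminaries}

\paragraph{Ad auctions with user costs.}
There are bidders $i \in [n]$ and single-slot auctions $j \in [m]$. Bidder $i$ has a private value vector $v_i \in \mathbb{R}_{\ge 0}^m$ and a public user cost vector $c_i \in \mathbb{R}_{\ge 0}^m$. We call $w_i = v_i - c_i$ its {\em surplus} vector. An allocation gives each bidder a bundle $x_i \in [0,1]^m$, with $\sum_i x_{i,j} \le 1$ for every $j$. One may read $x_{i,j}$ as a fraction of the impressions or as a probability of winning. Vector inequalities are coordinatewise, and $s^+ = \max\{s, 0\}$.

\paragraph{ROI-constrained value maximizers.}
Bidder $i$ maximizes $v_i \cdot x_i$ subject to $v_i \cdot x_i \ge p_i$, where $p_i$ is its total payment. As usual, values are scaled so that the ROI target is $1$.

\paragraph{Truthfulness and public coins.}
A mechanism maps the costs and the reported values to an allocation and payments. It is {\em truthful} if, for every bidder and all reports of the others, the true report satisfies the bidder's ROI constraint, and no report that satisfies this constraint gives it more value. A {\em universally truthful} mechanism is a distribution over truthful mechanisms that does not depend on the values. Its coins may be announced before the bidders report, so we call them {\em public}.

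\paragraph{Welfare and profit.}
The {\em welfare} is $\sum_i w_i \cdot x_i$ and the {\em profit} is $\sum_i (p_i - c_i \cdot x_i)$. By the ROI constraints, welfare is at least profit. The optimal welfare is
\[
    \OPT = \sum_j \max_i w_{i,j}^+ .
\]
We write $\SEC$ for the sum over $j$ of the second largest of $w_{1,j}^+, \dots, w_{n,j}^+$, with $\SEC = 0$ if $n = 1$.

\section{Challenges Posed by Private Values}

Consider one bidder and two auctions, with unit costs and values $1+\varepsilon$ and $1-\varepsilon$. If impressions are priced at cost, the bidder buys both and the welfare is $0$. A markup recovers a constant fraction of the optimum only if it is of order $\varepsilon$, which the auctioneer does not know. In fact, no fixed menu of bundles and prices does well.

\begin{proposition}
\label{prop:coin}
    With one bidder and $m$ auctions of unit cost, no truthful mechanism without public coins guarantees a fraction $\gamma > 1/m$ of the optimal welfare.
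\end{proposition}
\begin{proof}
    Suppose one does. We construct value vectors $v^t = (\one + r_t \mathbf{e}_1)/(1+d_t)$, where $\mathbf{e}_1$ is the first unit vector. Let $x^t$ be the bundle given to $v^t$, and let $U_t = v^t \cdot x^t$. The welfare is then $W_t = r_t x^t_1 - d_t U_t$.

    Start with $v^0 = (1+\varepsilon)\one$, so $r_0 = 0$ and $d_0 = -\varepsilon/(1+\varepsilon)$. The guarantee gives $U_0 \ge \gamma m > 1$. Label the auctions so that $x^0_1$ is the largest coordinate of $x^0$. Let $\delta = (\gamma - 1/m)/2$, let $r_t = m\varepsilon (2/\delta)^{t-1}$ for $t \ge 1$, and let
    \[
        d_{t+1} = d_t + (r_{t+1} - r_t)\, x^t_1 / U_t .
    \]
    Then $v^{t+1} \cdot x^t = U_t$. So type $v^{t+1}$ can afford to report $v^t$, and truthfulness gives $U_{t+1} \ge U_t$. Since $U_0 \le (1+\varepsilon) m x^0_1$, we have $d_1 \ge 0$. Hence $0 \le d_t \le r_t/(\gamma m)$ for all $t \ge 1$.

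    While $t \ge 1$ and $r_t \le 1$, the optimal welfare is $(r_t - d_t)/(1+d_t)$, so $\delta r_t \le W_t \le r_t$. Moreover,
    \[
        W_{t+1} \le r_{t+1} x^{t+1}_1 - d_{t+1} U_t = r_{t+1} (x^{t+1}_1 - x^t_1) + W_t .
    \]
    Therefore $x^{t+1}_1 - x^t_1 \ge \delta/2$ whenever $t \ge 1$ and $r_{t+1} \le 1$. For small $\varepsilon$ this holds for more than $2/\delta$ steps, which is impossible.
\end{proof}

A public coin removes this obstacle for a single bidder. Let the {\em tiers} be $0$ together with either the even or the odd powers of $2$, chosen at random. The bidder may pay any tier $Q$ for any bundle of user cost at most $Q$. The function $F(Q) = \max\{v \cdot x : c \cdot x \le Q\} - Q$ is concave, has maximum $\OPT$, and is nonnegative exactly on an interval $[0, Q^*]$. The largest tier in this interval is an optimal choice. It equals $sQ^*$ or $sQ^*/2$ with equal probability, for some $s \in (1/2, 1]$. By concavity, the expected welfare is at least $\frac12 (1 - s + s/2)\OPT \ge \OPT/4$.

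This does not extend directly to many bidders. The lone bidder above may buy impressions of negative surplus. We cannot simply forbid this, since the bidder could report them as slightly profitable. With several bidders, the same impressions may carry all of the welfare of someone else. How much a bidder will pay for them depends on the surplus it earns elsewhere, which depends in turn on the other reports. So preferences are not quasilinear, and offering each bidder its VCG prices need not give a feasible allocation.

\section{Our Mechanism}

\begin{theorem}
\label{thm:main}
    For additive ROI-constrained value maximizers with public user costs, there is a universally truthful mechanism with fractional allocations whose expected profit, and hence expected welfare, is at least $2^{-41}\OPT$ under truthful reports. Every bidder pays at least the user cost of its bundle.
\end{theorem}

The mechanism flips a public coin to choose between two mechanisms. The first posts prices, and works when $\SEC$ is comparable to $\OPT$ (Section~\ref{sec:posted}). The second uses tiers and handles the remaining case. We prepare it in Sections~\ref{sec:shares}--\ref{sec:plans} and analyze it in Section~\ref{sec:tiers}. Unless stated otherwise, $v_i$ and $w_i$ refer to reports.

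For a set $S$ of bidders, let $\pi^S_j = \max_{k \in S} w_{k,j}^+$, with $\pi^\emptyset_j = 0$.

\subsection{Posted Prices}
\label{sec:posted}

\paragraph{The mechanism.}
Use public coins to put each bidder in $S$ independently with probability $1/2$. Bidders in $S$ receive nothing. The others are served in index order. Bidder $i$ faces the unit price $c_{i,j} + \pi^S_j$ in auction $j$, and receives a most valuable bundle of the remaining supply that satisfies its ROI constraint.

\paragraph{Analysis of the mechanism.}
The usual sampling argument applies.

\begin{lemma}
\label{lem:posted}
    This mechanism is universally truthful, and its expected profit is at least $\SEC/4$.
\end{lemma}
\begin{proof}
    A bidder's report affects neither its prices nor the supply it sees, which gives truthfulness. Consider an auction $j$ whose second largest surplus is positive. With probability $1/4$, the runner-up is in $S$ and the top bidder is not. Then buying more of $j$ raises the top bidder's value without hurting its ROI constraint. So $j$ sells out, at a profit equal to the second largest surplus.
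\end{proof}

\subsection{Surplus Shares}
\label{sec:shares}

We need a measure of a bidder's spending power that changes little when half of its competitors are removed. Let $\varphi(N) = \frac{2}{(N+1)(N+2)}$ and $N^S_j(s) = |\{k \in S : w_{k,j} \ge s\}|$. For $i \notin S$, define
\[
    f^S_{i,j} = \varphi\big(N^S_j(w_{i,j})\big) \cdot \mathbb{I}[w_{i,j} > 0],
    \qquad
    u^S_i = \sum_j \int_0^{w_{i,j}^+} \varphi\big(N^S_j(s)\big)\, ds .
\]
We call $f^S_i$ the {\em share} of bidder $i$. The number $u^S_i$ is the utility that a quasilinear bidder would get from this share under the payments of \citet{myerson1981}. We write $f_i$ and $u_i$ when $S = [n] \setminus \{i\}$.

\begin{lemma}
\label{lem:shares}
    The following hold.
    \begin{enumerate}
        \item[(a)] $u^S_i$ is a convex function of $w_i$ with subgradient $f^S_i$, and $u^S_i \ge \sum_j (w_{i,j} - \pi^S_j)^+$.
        \item[(b)] $u^S_i \ge u_i$. If $S$ contains each other bidder independently with probability $1/2$, then $\E[u^S_i] \le 4u_i$ and $\E[f^S_i] \le 4 f_i$.
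        \item[(c)] $\sum_i f_{i,j} \le 2$ for every $j$, and $\OPT - \SEC \le \sum_i u_i \le \OPT$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    The integrand is nonnegative, nondecreasing in $s$, and equal to $1$ for $s > \pi^S_j$. This gives (a).

    For (b), note that $\varphi$ is decreasing, and that
    \[
        \sum_{d=0}^N 2^{-N} \binom{N}{d} \varphi(d) = \varphi(N) \sum_{d=0}^N 2^{-N} \binom{N+2}{d+2} \le 4 \varphi(N).
    \]

    For (c), the bidder with the $d$-th largest surplus in auction $j$ has share at most $\varphi(d-1)$, and these numbers sum to at most $2$. Next, suppose exactly $N \ge 1$ bidders have surplus at least $s > 0$ in auction $j$. Their integrands at $s$ sum to $N \varphi(N-1) = 2/(N+1)$. This is at most $1$, with equality when $N = 1$.
\end{proof}

\subsection{A Random Market of Proxies}
\label{sec:market}

The following market is only simulated. The mechanism averages over its randomness, which is not part of the public coins.

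\paragraph{The market.}
Let $A = \{1/2, 1/4, 1/8, \dots\}$. For an integer $\ell \ge 0$ and $a \in A$, let $I_{\ell,a} = [a/2,\ 2^{14} 4^\ell]$. Define a distribution $\mu$ on pairs $(\lambda, \rho)$ by requiring, for every nonnegative measurable $\psi$, that
\begin{equation}
\label{eq:mu}
    \E_\mu[\psi(\lambda, \rho)] = \frac1Z \sum_{\ell \ge 0} \sum_{a \in A} 8^{-\ell} a \int_{I_{\ell,a}} \psi(4^{-\ell} a, \rho)\, \frac{d\rho}{\rho}.
\end{equation}
The normalizing constant is $Z = \sum_{\ell \ge 0} \sum_{d \ge 1} 8^{-\ell} 2^{-d} (15 + 2\ell + d) \ln 2 = \frac{968}{49} \ln 2$. So $13 < Z < 14$ and $\E_\mu[\rho] \le 2^{15}/Z \le 2^{12} - 1$.

Independently, each bidder $k$ is {\em sampled} with probability $1/2$, {\em present} with probability $1/4$, and {\em absent} otherwise. It also draws $(\lambda_k, \rho_k)$ from $\mu$, independently of everything else. Let $S$ be the set of sampled bidders. Each present bidder $k$ with $c_k \ne 0$ and $u^S_k > 0$ has a {\em proxy}, whose utility for a bundle $X$ is
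\[
    G_k(X) = \rho_k u^S_k \ln (c_k \cdot X) + \lambda_k (w_k - \pi^S) \cdot X .
\]
The market chooses bundles $X_k \ge 0$ that maximize $\sum_k G_k(X_k)$ subject to $\sum_k X_k \le \one$. Among the maximizers it takes the one of least Euclidean norm, which is a measurable choice. Bidders without a proxy have $X_k = 0$.

\paragraph{Externality prices.}
A {\em state} $\omega$ for bidder $i$ lists the roles and parameters of all other bidders. In particular, it determines a set $S$ of sampled bidders with $i \notin S$. Let $\Phi_\omega(s)$ be the largest total utility of the other bidders' proxies when the supply vector is $s$, and let
\[
    H_{i,\omega}(X) = \Phi_\omega(\one) - \Phi_\omega(\one - X) \in [0, \infty] \qquad \text{for } X \in [0,1]^m.
\]
This function is convex and lower semicontinuous, it vanishes at $0$, and {\em it does not depend on the report of $i$}. When $i$ has a proxy, its bundle $X_i$ maximizes $G_i(X) - H_{i,\omega}(X)$.

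At these prices, a small part of each bidder's share is cheap in total.

\begin{lemma}
\label{lem:cheap}
    For $0 \le \varepsilon \le 1/2$, we have $\sum_i \E_\omega[H_{i,\omega}(\varepsilon f_i)] \le 2^{16} \varepsilon\, \OPT$.
\end{lemma}
\begin{proof}
    Run the market. If $i$ is absent, the proxies are exactly those of its state. We can make room for $\varepsilon f_i$ by multiplying each $X_{k,j}$ by $1 - \varepsilon f_{i,j}$. This multiplies $c_k \cdot X_k$ by $1 - \delta_{i,k}$, where
    \[
        \delta_{i,k} = \varepsilon \sum_j f_{i,j}\, \frac{c_{k,j} X_{k,j}}{c_k \cdot X_k} \le \frac12 .
    \]
    So proxy $k$ loses at most $2 \delta_{i,k} \rho_k u^S_k + \varepsilon \sum_j f_{i,j} (w_{k,j} - \pi^S_j)^+$. By Lemma~\ref{lem:shares}(a) and (c), these bounds sum over $i$ to at most $(4\rho_k + 2) \varepsilon u^S_k$. Each bidder is absent with probability $1/4$ and present with probability $1/4$. Taking expectations and using Lemma~\ref{lem:shares}(b) and (c),
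    \[
        \sum_i \E_\omega[H_{i,\omega}(\varepsilon f_i)] \le (4 \E_\mu[\rho] + 2)\, \varepsilon \sum_k 4 u_k \le 2^{16} \varepsilon\, \OPT. \qedhere
    \]
\end{proof}

\subsection{Purchase Plans}
\label{sec:plans}

We now build the menu of one bidder $i$. We fix the other reports and drop the index $i$. For each {\em level} $Q > 0$, the menu offers ways to buy a bundle of user cost at least $Q$.

\paragraph{Credit.}
For $a \in A$ and $z > 0$, define
\[
    h_a(z) = 1 - a - \frac1z - \left( \Big(\frac{1}{az} - 1\Big)^+ \right)^2,
    \qquad
    g_a(z) = z h_a'(z) = \frac1z + \frac{2}{az} \Big(\frac{1}{az} - 1\Big)^+ .
\]
The function $g_a$ is positive, continuous and strictly decreasing. So $h_a$ is strictly concave in $\ln z$. We also use three properties that follow directly from the formulas.
\begin{enumerate}
    \item[(C1)] $h_a(z) \le 1 - a$ and $h_a(z) \le 2az$.
    \item[(C2)] If $h_a(z) \ge -a$, then $z \ge 1$ and $az \ge 1/2$, so $g_a(z) \le 5$.
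    \item[(C3)] If $az \ge 2$, then $h_{a/2}(z) = h_a(z) + a/2$. If $az < 2$, then $g_a(z) > a/2$.
\end{enumerate}

\paragraph{Plans.}
A {\em scenario} is a state $\omega$ together with an independent number $\xi$, where $\ln \xi$ is uniform on $(0,1]$. In a scenario, an {\em action} at level $Q$ is one of the following:
\begin{itemize}
    \item a weight $a \in A$ and a bundle $x$ with $\xi x \in [0,1]^m$, such that $z = c \cdot x/(8Q)$ is positive and the {\em credit} $h = h_a(z)$ is at least $-1$;
    \item a {\em pass}, for which $a$, $x$, $z$ and $h$ are all zero.
\end{itemize}
A {\em plan} has a {\em layer} for each integer $\ell \ge 0$. Layer $\ell$ is a measurable, possibly randomized, choice of an action in each scenario, subject to
\[
    \E_\ell[h] \ge \theta_\ell := \tfrac12 - 2^{-\ell-2}.
\]
Here $\E_\ell$ averages over the scenario and the action of layer $\ell$. The set of plans does not depend on the bidder's report. The {\em gain} of an action in layer $\ell$ is
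\[
    \Gamma_\ell = (1+h)\, u^S + 4^{-\ell} a\, (w - \pi^S) \cdot x - H_\omega(\xi x)/\xi .
\]
The {\em slack} and the {\em bundle} of the plan are
\[
    \sigma = \sum_{\ell \ge 0} 2^{-\ell}\, \E_\ell[\Gamma_\ell],
    \qquad
    y = \sum_{\ell \ge 0} 2^{-\ell}\, \E_\ell\big[(1+h) f^S + 4^{-\ell} a x\big].
\]
One should think of $\sigma$ as the value of $y$ minus its list price. Let $\sigma_Q$ be the supremum of the slack over plans at level $Q$, or $-\infty$ if there is no plan. By (C1) and Lemma~\ref{lem:shares}(a) and (b),
\begin{equation}
\label{eq:upper}
    \Gamma_\ell \le 2u^S \qquad \text{and} \qquad \sigma_Q \le 16u .
\end{equation}

Each part of this definition has a purpose. Credit earns a larger share, so the bidder's demand for volume is never much weaker than its proxy's. The next layer must also be affordable, so this demand is never much stronger either. The weight $a$ keeps the user cost of the purchases at $O(Q)$. Finally, $\xi$ spreads the bidder's behavior over a range of proxy parameters.

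\begin{lemma}
\label{lem:plans}
    Consider a plan at level $Q$ with finite slack $\sigma$ and bundle $y$.
    \begin{enumerate}
        \item[(a)] Its slack is a convex function of the bidder's report, with subgradient $y$.
        \item[(b)] $w \cdot y \ge \sigma$ and $c \cdot y \ge Q$.
        \item[(c)] $\sigma_{sQ} \ge 2(1-s) u + s \sigma$ for every $s \in (0,1]$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    Part (a) follows from Lemma~\ref{lem:shares}(a), since $1 + h \ge 0$.

    At $w = 0$ the slack of the plan is at most $0$. So (a) gives $\sigma - w \cdot y \le 0$. By (C1), layer $0$ alone gives $c \cdot y \ge 8Q\, \E_0[az] \ge 4Q\, \E_0[h] \ge Q$. This proves (b).

    For (c), replace every $x$ by $sx$. This is a plan at level $sQ$ with the same credits. Since $H_\omega(s \xi x) \le s H_\omega(\xi x)$, its gains are at least $(1-s)(1+h) u^S + s \Gamma_\ell$. Now use $u^S \ge u$, $1 + h \ge 0$ and $\E_\ell[h] \ge 0$.
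\end{proof}

The next lemma is the core of the proof. Let $\bar X$ be the expected market bundle of the bidder, conditional on its being present.

\begin{lemma}
\label{lem:key}
    If $Q > 0$ and $\sigma_Q > 0$, then some plan at level $Q$ has slack $\sigma_Q$, uses only actions with $az < 2$, and satisfies
    \[
        \sum_{\ell \ge 0} 8^{-\ell}\, \E_\ell[a x] \le Z \bar X .
    \]
\end{lemma}
\begin{proof}
    Since $\sigma_Q > 0$, we have $u > 0$ by \eqref{eq:upper}, and $c \ne 0$ because a plan exists. So the bidder has a proxy whenever it is present. The layers can be optimized separately. We fix $\ell$ and attach a multiplier $t \ge 0$ to its credit constraint.

    \medskip\noindent{\em Step 1: for a fixed weight, a proxy's bundle is optimal.}
    Fix $\omega$ and $a$, and let $\lambda = 4^{-\ell} a$. For $\rho > 0$, let $X(\rho)$ be the bidder's market bundle when it is present with parameters $(\lambda, \rho)$, and let $q(\rho) = c \cdot X(\rho)$. Then $q(\rho)$ maximizes $\rho u^S \ln q - M(q)$, where
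    \[
        M(q) = \inf \{ H_\omega(X) - \lambda (w - \pi^S) \cdot X : c \cdot X = q \}
    \]
    is convex. Adding the optimality inequalities for two values of $\rho$ shows that $q(\rho)$ is nondecreasing. Also, $\rho u^S / q(\rho)$ is a subgradient of $M$ at $q(\rho)$, so $q(\rho)/\rho$ is nonincreasing. Together these facts make $q$ continuous.

    Let $\kappa = 1 + t/u^S$, and consider the following equation in $r > 0$:
    \[
        r = \kappa\, g_a\!\left( \frac{q(\xi r)}{8Q\xi} \right).
    \]
    The right side is positive, continuous and nonincreasing in $r$, and it is nondecreasing in $\xi$. So there is a unique solution $r(\xi)$, and it is nondecreasing in $\xi$. Put
    \[
        \rho_a = \xi\, r(\xi), \qquad x_a = X(\rho_a)/\xi, \qquad z_a = c \cdot x_a/(8Q).
    \]
    Then
    \begin{equation}
    \label{eq:rho}
        \rho_a = \xi \kappa\, g_a(z_a), \qquad \text{and } \rho_a/\xi \text{ is nondecreasing in } \xi.
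    \end{equation}

    For any bundle $x$ taken with weight $a$, ignoring for now the requirement $h \ge -1$,
    \[
        \xi\, (\Gamma_\ell + t h) = \xi u^S + \xi \kappa u^S h_a(z) + \lambda (w - \pi^S) \cdot \xi x - H_\omega(\xi x).
    \]
    By strict concavity, $h_a(z) \le h_a(z_a) + g_a(z_a) \ln (z/z_a)$, with equality only at $z = z_a$. Substitute this and use \eqref{eq:rho}. The resulting upper bound is a term independent of $x$ plus $G(\xi x) - H_\omega(\xi x)$, where $G$ is the proxy utility with parameters $(\lambda, \rho_a)$. The bound is largest at $x = x_a$, where it is tight. Hence $x_a$ maximizes $\Gamma_\ell + th$ for the weight $a$, and every maximizer has $z = z_a$.

    \medskip\noindent{\em Step 2: the optimal actions in a scenario.}
    The requirement $h \ge -1$ bounds $az$ from below, and $z$ is bounded from above. So only finitely many weights occur, and the set of actions is compact. The objective $\Gamma_\ell + th$ is upper semicontinuous, so it has a maximizer.

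    A pair $(a,x)$ that is at least as good as passing satisfies $(u^S + t) h \ge -a u^S$, by Lemma~\ref{lem:shares}(a). So it has $h \ge -a$, and in particular it is an action. By Step 1, any maximizer with weight $a$ can therefore be replaced by $(a, x_a)$, with the same credit and gain.

    A maximizer also has $az < 2$. Otherwise, by (C3), halving $a$ would change the objective by
    \[
        \frac a2 \Big( u^S + t - 4^{-\ell} (w - \pi^S) \cdot x \Big),
    \]
    which is positive because $(w - \pi^S) \cdot x \le u^S/\xi < u^S$. By (C2), (C3) and \eqref{eq:rho}, whenever $(a, x_a)$ is a maximizer,
    \begin{equation}
    \label{eq:range}
        a/2 \le \rho_a \le 5 e \kappa .
    \end{equation}

    \medskip\noindent{\em Step 3: the multiplier is bounded.}
    Let $D(t)$ be the expectation over scenarios of the maximum of $\Gamma_\ell + th$. It is finite, convex and $1$-Lipschitz. Write $\bar u = \E[u^S]$, so that $D(0) \le 2 \bar u$.

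    Call $\Delta_\ell = 2u^S - \Gamma_\ell$ the {\em deficit} of an action in layer $\ell$. It is nonnegative by \eqref{eq:upper}. Take any plan with positive slack. Its deficits satisfy $\sum_{\ell'} 2^{-\ell'} \E_{\ell'}[\Delta_{\ell'}] < 4 \bar u$, so $\E_{\ell+1}[\Delta_{\ell+1}] \le 2^{\ell+3} \bar u$. For one and the same action of finite gain,
    \[
        4 \Delta_{\ell+1} - \Delta_\ell = 3 (1-h) u^S + 3 H_\omega(\xi x)/\xi \ge 0 .
    \]
    Using the actions of layer $\ell+1$ in layer $\ell$ therefore gives
    \[
        D(t) - t \theta_\ell \ge 2 \bar u - 2^{\ell+5} \bar u + t (\theta_{\ell+1} - \theta_\ell) = 2 \bar u - 2^{\ell+5} \bar u + 2^{-\ell-3} t .
    \]
    This exceeds $D(0)$ when $t > 2^8 4^\ell \bar u$. So $D(t) - t\theta_\ell$ has a minimizer on $[0, \infty)$ that is at most $2^8 4^\ell \bar u$. From now on $t$ is this minimizer.

    By Lemma~\ref{lem:shares}(b), $\bar u \le 4u \le 4u^S$ in every state. Hence $\kappa \le 1 + 2^{10} 4^\ell$. By \eqref{eq:range}, $\rho_a \in I_{\ell,a}$ whenever $(a,x_a)$ is a maximizer.

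    \medskip\noindent{\em Step 4: an optimal layer.}
    In each scenario, the right and left derivatives in $t$ of the maximum of $\Gamma_\ell + th$ are the largest and smallest credits of a maximizer. This is Danskin's formula for a maximum of affine functions over a compact set. By dominated convergence, their expectations are the one-sided derivatives of $D$.

    By the choice of $t$, the right derivative of $D$ is at least $\theta_\ell$. If $t > 0$, the left derivative is at most $\theta_\ell$. By randomizing between the maximizers of largest and smallest credit, we get a layer with $\E_\ell[h] \ge \theta_\ell$, with equality if $t > 0$. By Step 2, we may assume it uses only passes and actions $(a, x_a)$.

    The expected gain of this layer is $D(t) - t\theta_\ell$, which bounds the expected gain of every admissible layer $\ell$. So these layers together form a plan with slack $\sigma_Q$.

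    \medskip\noindent{\em Step 5: comparison with the market.}
    Fix $\ell$, $\omega$ and $a$. The multiplier $t$ does not depend on $\xi$. By \eqref{eq:rho}, the map $\ln \xi \mapsto \ln \rho_a$ is increasing and never shrinks distances. So $\ln \rho_a$ has density at most $1$. Our layer uses the weight $a$ only when $\rho_a \in I_{\ell,a}$, and $x_a \le X(\rho_a)$. Thus
    \[
        \E_\ell\big[ x \cdot \mathbb{I}[\text{the weight is } a] \;\big|\; \omega \big] \le \int_{I_{\ell,a}} X(\rho)\, \frac{d\rho}{\rho}.
    \]
    Multiply by $8^{-\ell} a$, sum over $\ell$ and $a$, and average over $\omega$. By \eqref{eq:mu}, the right side becomes $Z \bar X$.
\end{proof}

\subsection{The Tier Mechanism}
\label{sec:tiers}

\paragraph{The mechanism.}
Draw one uniform public bit $\beta$, and let $\cT = \{0\} \cup \{2^{2d+\beta} : d \in \mathbb{Z}\}$. At level $0$ there is a single plan, with slack $\sigma_0 = 32u$ and bundle $y = 32f$. By Lemma~\ref{lem:shares}(a), it also satisfies Lemma~\ref{lem:plans}(a) and (b).

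Each bidder is treated separately. If $u = 0$, it receives nothing and pays nothing. Otherwise:
\begin{enumerate}
    \item Among the levels $Q \in \cT$ with $\sigma_Q > 0$, choose one that maximizes $T = Q + \sigma_Q$.
    \item Let $y$ be the bundle of the plan from Lemma~\ref{lem:key}, or $32f$ if $Q = 0$.
    \item Allocate $\frac{1}{128} \cdot \frac{T}{v \cdot y}\, y$ to the bidder, and charge $T/128$.
\end{enumerate}
The maximum in the first step exists. By \eqref{eq:upper}, positive levels below $16u$ lose to level $0$. There is no plan when $8Q \ge c \cdot \one$, since positive credit requires $z > 1$. So only finitely many tiers matter.

By Lemma~\ref{lem:plans}(b), $v \cdot y = c \cdot y + w \cdot y \ge T$. So the factor $T/(v \cdot y)$ is at most $1$. The payment is exactly the reported value of the allocated bundle.

\paragraph{Analysis of the mechanism.}
We check feasibility, truthfulness and profit in turn.

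\begin{lemma}
\label{lem:feasible}
    For all reports and both values of $\beta$, the allocation is feasible.
\end{lemma}
\begin{proof}
    At a positive level, the shares contribute at most $4 \E[f_i^S] \le 16 f_i$ to $y_i$. By Lemma~\ref{lem:key}, at any level we therefore have $y_i \le 32 f_i + Z \bar X_i$. Each bidder is present with probability $1/4$, so $\sum_i \bar X_i = 4\, \E[\sum_i X_i] \le 4 \cdot \one$. With Lemma~\ref{lem:shares}(c), this gives $\sum_i y_{i,j} \le 64 + 56 < 128$ for every $j$.
\end{proof}

\begin{lemma}
\label{lem:truthful}
    For both values of $\beta$, the mechanism is truthful.
\end{lemma}
\begin{proof}
    Let $v$ be the true value vector. Reporting $v$ gives value $T/128$ for an equal payment, where $T = 0$ if $u = 0$. So the ROI constraint holds.

    Suppose another report $v'$ gives a nonzero bundle, through a level $Q'$ and a plan with slack $\sigma' > 0$ and bundle $y'$. Let $T' = Q' + \sigma'$, let $\eta = T'/(v' \cdot y') \in (0,1]$, and let $\delta = (v - v') \cdot y'$. The bidder pays $T'/128$ and gets true value $(T' + \eta \delta)/128$. So its ROI constraint holds only if $\delta \ge 0$.

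    The same plan is available under the report $v$. By Lemma~\ref{lem:plans}(a), its slack is then at least $\sigma' + \delta > 0$. Hence $u > 0$, the level $Q'$ is eligible under $v$, and
    \[
        T \ge Q' + \sigma' + \delta \ge T' + \eta \delta . \qedhere
    \]
\end{proof}

\begin{lemma}
\label{lem:profit}
    Every bidder pays at least its user cost, and the expected profit is at least $2^{-39} (\OPT/2 - \SEC)$.
\end{lemma}
\begin{proof}
    By Lemma~\ref{lem:plans}(b), the profit from a bidder who is served at level $Q$ is
    \begin{equation}
    \label{eq:profit}
        \frac{T}{128} \cdot \frac{w \cdot y}{w \cdot y + c \cdot y} \ge \frac{T}{128} \cdot \frac{\sigma_Q}{\sigma_Q + c \cdot y} > 0 .
    \end{equation}

    Let $\varepsilon = 2^{-18}$, and let $L_i = \E[\varepsilon \pi^S \cdot f_i + H_{i,\omega}(\xi \varepsilon f_i)/\xi]$. Since $\pi^S_j \le \max_k w_{k,j}^+$, Lemma~\ref{lem:shares}(c) and Lemma~\ref{lem:cheap} give
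    \[
        \sum_i L_i \le (2 + 2^{16})\, \varepsilon\, \OPT \le \OPT/2 .
    \]
    Call $i$ {\em good} if $u_i > L_i$. By Lemma~\ref{lem:shares}(c), the sum of $u_i$ over good bidders is at least $\OPT/2 - \SEC$. So it suffices to show that a good bidder yields expected profit at least $2^{-39} u_i$. Fix such a bidder, drop its index, and let $Q^* = \sup\{Q \ge 0 : \sigma_Q > 0\}$.

    We first claim that $Q^* \ge 2^{-23}\, c \cdot f$. We may assume $c \cdot f > 0$. At level $\varepsilon\, c \cdot f/32$, the action with $a = 1/4$ and $x = \varepsilon f$ has $z = 4$ and credit $1/2$. Using it in every scenario and every layer gives a plan. Since $w \cdot f \ge 0$, its slack is at least $2(u - L) > 0$, which proves the claim.

    Next, apply Lemma~\ref{lem:plans}(c) to plans of positive slack whose levels approach $Q^*$. This gives $\sigma_Q \ge u$ for $0 < Q \le Q^*/2$. The same bound holds for $Q = 0$.

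    With probability at least $1/2$, the set $\cT$ has no tier in $(Q^*/2, Q^*]$ and has a tier in $[Q^*/4, Q^*/2]$. In that event the chosen level $Q$ has $\sigma_Q \ge u$, and
    \[
        T \ge Q^*/4 \ge 2^{-25}\, c \cdot f .
    \]
    All actions of the chosen plan have $a\, c \cdot x = 8Q\, az \le 16Q$. Therefore
    \[
        \sigma_Q + c \cdot y \le \sigma_Q + 32\, c \cdot f + \sum_{\ell \ge 0} 8^{-\ell} \cdot 16 Q \le (2^{30} + 19)\, T \le 2^{31} T .
    \]
    By \eqref{eq:profit}, the profit in this event is at least $2^{-38} u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Run the posted-price mechanism or the tier mechanism, each with probability $1/2$. By Lemmas~\ref{lem:posted}, \ref{lem:feasible} and~\ref{lem:truthful}, the result is feasible and universally truthful. In both mechanisms, each payment covers the corresponding user cost. By Lemmas~\ref{lem:posted} and~\ref{lem:profit}, the expected profit is at least
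    \[
        \frac12 \cdot \frac{\SEC}{4} + \frac12 \cdot 2^{-39} \Big( \frac{\OPT}{2} - \SEC \Big) \ge 2^{-41}\, \OPT . \qedhere
    \]
\end{proof}

\section{Conclusion}

We have shown that, with public coins and fractional allocations, an auctioneer who knows only the user costs can obtain a constant fraction of the optimal welfare from additive value maximizers, in dominant strategies. The result establishes what is possible and is not a practical design. Its constant is tiny, and the mechanism takes exact expectations over a random market. It would be valuable to find a simple, polynomial-time mechanism with a moderate constant. We also do not know whether a constant is achievable when allocations must be integral for every outcome of the public coins, or when bidders have budgets or non-additive values.

\end{document}
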